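\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cum}{cum}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\F}{\mathbb F}
\newcommand{\mm}{\mathbf m}
\newcommand{\sE}{\mathsf E}
\newcommand{\sT}{\mathsf T}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\def\sn{^{(n)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Macroscopic truncations of Haar matrices]{Macroscopic truncations of Haar matrices and independent gamma variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be Haar distributed in $\mathbb U(n)$ ($\beta=2$) or $\mathbb O(n)$ ($\beta=1$). Multiply each row and each column of the array $(n|U_{ij}|^2)$ by an independent gamma variable of mean $1$ and variance $2/(\beta n)$. We prove that the $\lfloor ns\rfloor\times\lfloor nt\rfloor$ truncation of the rescaled array and an array of independent squared Gaussian moduli are mutually contiguous, provided that $s+t<1$ in the unitary case and $\max(s,t)+2st<1$ in the orthogonal case. In this range the likelihood ratio is asymptotically an explicit function of four polynomial statistics, which gives the limit of the total variation distance. In the orthogonal case the two laws are eventually singular if $s+t>1$, so that for square truncations the threshold is $s=1/2$.
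\end{abstract}

\maketitle

\section{Introduction}

Take a Haar distributed matrix $U$ in $\mathbb U(n)$ or $\mathbb O(n)$, and let $U^{p,q}$ be the submatrix formed by its first $p$ rows and first $q$ columns. We study the joint law of the $pq$ squared moduli of its entries when $(p/n,q/n)\to(s,t)\in(0,1)^2$.

For a single column this law is classical. The squared moduli form a Dirichlet vector, and multiplying it by one independent gamma variable makes its coordinates independent. This is why its partial sums converge to a Brownian bridge. For several columns, orthogonality spoils this representation. Donati-Martin and Rouault \cite{DR} proved nevertheless that the centered sums $\sum_{i\le ns,\,j\le nt}|U_{ij}|^2$ converge to the bivariate tied-down Brownian bridge, as one would expect of independent entries conditioned on their row and column sums. Beffara, Donati-Martin and Rouault \cite{BDR} then studied the same sums when rows and columns are kept at random. In a related direction, Chatterjee, Diaconis and Sly \cite{CDS} record a suggestion of Peres that $(|U_{ij}|^2)$ should resemble a uniform doubly stochastic matrix, which is an array of conditioned independent exponential variables.

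It is natural to ask whether the bridge reflects a property of sums only, or of the whole law. The published approximations in total variation concern the entries themselves and stop far below the macroscopic scale. By the work of Jiang \cite{Jiang}, Jiang and Ma \cite{JM} and Stewart \cite{Stewart}, a truncation of a Haar orthogonal matrix is close to a Gaussian matrix if $pq=o(n)$, and is not when $pq$ is of order $n$. For macroscopic truncations, even the limiting distributions of singular values differ (see \cite{Collins05}).

We show that almost all of this dependence disappears when the phases are forgotten. We multiply each row and each column of $(n|U_{ij}|^2)$ by its own gamma factor, exactly as one does for a single column. If $s+t<1$ in the unitary case, or $\max(s,t)+2st<1$ in the orthogonal case, the truncation of the rescaled array is contiguous to an array of independent variables, and conversely. Thus an event involving these $stn^2$ entries has probability tending to one for the first array if and only if it does for the second. Moreover, we compute the likelihood ratio. For square orthogonal truncations our range is $s<1/2$, and the two laws are singular for $s>1/2$.

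The proof uses the random truncation of \cite{BDR} as a tool. We first estimate the influence of one entry when everything is known except its row and its column. This estimate determines the likelihood ratio of an auxiliary model, in which a few rows and columns are resampled. A comparison between resampling and random truncation then brings us back to the original model.

Several ingredients have precedents. Entropy bounds obtained one row at a time appear in Bubeck and Ganguly \cite{BG} and, together with an analysis of the posterior law, in Mao, Wu and Xu \cite{MWX}. Likelihood ratios governed by small subgraphs are familiar for random graphs (see Janson \cite{Janson95}), and Mao and Wee \cite{MW} study detection of geometric graphs at criticality. Our computation for one row is akin to the second moment bound of Mondelli and Montanari \cite{MM} for phase retrieval. Comparisons between noise and erasure, in the direction opposite to ours, are due to Samorodnitsky \cite{Sam} and Polyanskiy and Wu \cite{PW}.

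Section 2 fixes the notation and Section 3 states the results. In Section 4 we derive them from two propositions, which are proved in Sections 5 and 6. Section 7 discusses the values of $(s,t)$ that we do not reach.

\section{Notation}

\subsection{The rescaled array}

We set $(\F,\beta')=(\mathbb R,1/2)$ in the orthogonal case and $(\F,\beta')=(\mathbb C,1)$ in the unitary case. A \emph{phase} is an element of $\F$ of modulus one. The standard Gaussian density $\varphi$ on $\F$ is proportional to $e^{-\beta'|x|^2}$. Under it, $|x|^2$ has the gamma law of shape $\beta'$ and mean $1$. We write $\gamma$ for any finite product of copies of this gamma law.

Let $a_i$ and $b_j$ ($i,j\le n$) be gamma variables of shape $\beta'n$ and mean $1$, independent of each other and of $U$. Define
\[
W_{ij}=\sqrt{na_ib_j}\,U_{ij},\qquad Z_{ij}=|W_{ij}|^2=na_ib_j|U_{ij}|^2 ,
\]
and let $\mu_{p,q}$ be the law of $(Z_{ij})_{i\le p,\,j\le q}$. If $p+q\le n$, the density of $U^{p,q}$ is proportional to
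\begin{equation}\label{density}
\det(1-V^*V)^{\beta'(n-p-q+1)-1}\,\mathbf 1_{\|V\|<1}
\end{equation}
(see \cite[Chapter 2]{Meckes}). In that case we set $L_{p,q}=d\mu_{p,q}/d\gamma$.

We use $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The positive constants $c,C$ do not depend on $n$, which is always large. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

\subsection{Graph statistics and their Gaussian limits}

Let $\ell_m$, $m\ge0$, be the orthonormal polynomials of the gamma law above, with positive leading coefficients. In particular
\[
\ell_1(z)=\sqrt{\beta'}\,(z-1),\qquad
\ell_2(z)=\beta'\,\frac{z^2-(1+1/\beta')(2z-1)}{\sqrt{2(1+1/\beta')}} .
\]
For an array $\mm=(m_e)\in\mathbb N^{p\times q}$, put $\ell_\mm(z)=\prod_e\ell_{m_e}(z_e)$. We view $\mm$ as a bipartite multigraph on the rows and columns, and discard its isolated vertices. Its \emph{type} $K$ is its class under relabeling of rows and relabeling of columns. Let $v(K)$ be the number of vertices, $|K|=\sum_em_e$, and $N_K$ the number of arrays of type $K$. The functions
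\[
\psi_K=N_K^{-1/2}\sum_{\mm\text{ of type }K}\ell_\mm
\]
form an orthonormal basis of the \emph{symmetric} functions in $L^2(\gamma)$, that is, those invariant under permutations of rows and of columns.

Four connected types play a special role: the single edge, the double edge, the path with three edges and the cycle with four edges. With $M=p(p-1)q(q-1)$, their statistics are
\begin{align*}
\xi_1\sn&=\frac1{\sqrt{pq}}\sum_{i,j}\ell_1(z_{ij}),\qquad\qquad
\xi_2\sn=\frac1{\sqrt{pq}}\sum_{i,j}\ell_2(z_{ij}),\\
\xi_3\sn&=\frac1{\sqrt M}\sum_{i\ne k,\,j\ne l}\ell_1(z_{kj})\ell_1(z_{ij})\ell_1(z_{il}),\\
\xi_4\sn&=\frac2{\sqrt M}\sum_{i<k,\,j<l}\ell_1(z_{ij})\ell_1(z_{il})\ell_1(z_{kj})\ell_1(z_{kl}).
\end{align*}

Let $(\xi_J)$ be independent real $\mathcal N(0,1)$ variables indexed by the connected types, and let $\xi=(\xi_1,\dots,\xi_4)$ correspond to the four types above. If $K$ has $k_J$ components of type $J$, set
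\[
\Psi_K=\prod_J\mathrm{He}_{k_J}(\xi_J)/\sqrt{k_J!}\,,
\]
where $\mathrm{He}_k$ is the monic Hermite polynomial. Finally, for $u\ge0$ and $x\in\mathbb R^4$, let
\begin{equation}\label{Lambda}
\Lambda_u(x)=\frac1{\sqrt{1+u}}\exp\Big(\frac{u\,x_1^2}{2(1+u)}+\sum_{k=2}^4\big(\theta_kx_k-\tfrac12\theta_k^2\big)\Big),
\end{equation}
where
\[
\theta_2=\sqrt{\frac{(1+\beta')u}{2\beta'}},\qquad
\theta_3=\frac u{\sqrt{\beta'}},\qquad
\theta_4=\frac u{2\beta'} .
\]
Tilting by $\Lambda_u(\xi)$ gives $\xi_1$ the variance $1+u$, and gives $\xi_2,\xi_3,\xi_4$ the means $\theta_2,\theta_3,\theta_4$.

\section{Convergence of the likelihood ratio}

\subsection{One row}

We begin with the classical fact that we wish to extend.

\begin{lem}\label{onerow}
For each $i$, the vector $\sqrt{na_i}\,(U_{ij})_{j\le n}$ is standard Gaussian in $\F^n$. Consequently, the entries in any one row of $W$ are independent. The same holds for columns.
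\end{lem}

Indeed, this vector is isotropic, and its squared norm $na_i$ has the law of the squared norm of a standard Gaussian vector.

\subsection{Macroscopic truncations}

We call $(s,t)\in(0,1)^2$ \emph{admissible} if
\begin{equation}\label{adm}
\begin{cases}
s+t<1&\text{in the unitary case},\\
\max(s,t)+2st<1&\text{in the orthogonal case}.
\end{cases}
\end{equation}
In both cases the admissible set is open, contains $(0,1/2)^2$ and is contained in $\{s+t<1\}$. Here is our main result.

\begin{thm}\label{main}
Assume that $(p/n,q/n)$ converges to an admissible pair $(s,t)$.
\begin{enumerate}
\item Under $\gamma$, the vector $\xi\sn=(\xi\sn_1,\dots,\xi\sn_4)$ converges in distribution to $\xi$, and
\[
L_{p,q}-\Lambda_{st}(\xi\sn)\longrightarrow0\quad\text{in probability}.
\]
\item The sequences $\mu_{p,q}$ and $\gamma$ are mutually contiguous, and
\[
\dtv(\mu_{p,q},\gamma)\longrightarrow\tfrac12\E|\Lambda_{st}(\xi)-1|\in(0,1).
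\]
\end{enumerate}
\end{thm}

For orthogonal matrices, a restriction on $(s,t)$ is necessary.

\begin{thm}\label{singular}
In the orthogonal case, if $(p/n,q/n)\to(s,t)$ with $s+t>1$, then $\mu_{p,q}$ and $\gamma$ are mutually singular for large $n$. Hence, for $p=q=\lfloor ns\rfloor$, contiguity holds if $0<s<1/2$ and fails if $s>1/2$.
\end{thm}

\begin{rem}
The limiting variance of $\xi_1\sn$ under $\mu_{p,q}$ can be written $1+st=(1-s)(1-t)+t+s$. The first term comes from the tied-down bridge of \cite{DR}, and the other two from the factors $a_i$ and $b_j$.
\end{rem}

\subsection{Some consequences}

The last two statements below involve only the matrix $Y=(n|U_{ij}|^2)_{i\le p,\,j\le q}$, without the auxiliary factors.

\begin{cor}\label{cor}
\begin{enumerate}
\item If $pq=o(n^2)$ and $\limsup\max(p,q)/n<1$, then $\dtv(\mu_{p,q},\gamma)\to0$.
\item Under the assumption of Theorem~\ref{main}, the joint law of all the ratios $Y_{ij}Y_{11}/(Y_{i1}Y_{1j})$ and the law of the same ratios under $\gamma$ are mutually contiguous.
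\item Under the same assumption, let $f_n\ge0$ be functions on $\mathbb R_+^{p\times q}$ that are nondecreasing in each entry and homogeneous of degree one. If $f_n$ converges in probability to a constant under $\gamma$, then $f_n(Y)$ converges in probability to that constant.
\end{enumerate}
\end{cor}

For example, in the unitary case with $p/n\to s\in(0,1/2)$, the solution of the random assignment problem \cite{Aldous,Wastlund} gives
\[
\min_{\sigma\in\mathcal S_p}\ n\sum_{i\le p}|U_{i\sigma(i)}|^2\longrightarrow\frac{\pi^2}6\quad\text{in probability}.
\]

\section{Proofs by random truncation}

\subsection{Preliminaries}

Let $\sE_i$ (resp.\ $\sE'_j$) denote integration with respect to $\gamma$ over the entries of row $i$ (resp.\ column $j$). These operators commute. The following two propositions are proved in Sections~\ref{seccross} and~\ref{secmom}.

\begin{prop}\label{cross}
Assume that $(p/n,q/n)$ converges to an admissible pair. Fix an entry $e=(i,j)$, and write $r=\sqrt{z_e}$, $L=L_{p,q}$ and $\bar L=\sE_i\sE'_jL$. There is a function $L^\circ$, absolutely continuous in $r$, such that $0\le L^\circ\le L$, the integral $\int(L-L^\circ)\,d\gamma$ is negligible, and
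\begin{equation}\label{crossbound}
\int_{r\le\log n}\frac{(\partial_rL^\circ)^2}{\bar L}\,d\gamma\le\frac C{n^2}.
\end{equation}
\end{prop}

\begin{prop}\label{moments}
Assume that $(p/n,q/n)\to(s,t)\in(0,1]^2$. For every type $K$,
\[
\int\psi_K\,d\mu_{p,q}\longrightarrow\E[\Psi_K\Lambda_{st}(\xi)].
\]
\end{prop}

Recall that the mean of $\mathrm{He}_k$ under $\mathcal N(\theta,1)$ is $\theta^k$, and that the mean of $\mathrm{He}_{2k}$ under $\mathcal N(0,1+u)$ is $(2k-1)!!\,u^k$. So if $K$ consists of $2k$ single edges and of $k_2,k_3,k_4$ components of the other three special types,
\begin{equation}\label{coeff}
\E[\Psi_K\Lambda_u(\xi)]=\frac{(2k-1)!!\,u^k}{\sqrt{(2k)!}}\prod_{j=2}^4\frac{\theta_j^{k_j}}{\sqrt{k_j!}}\,.
\end{equation}
For any other $K$ this expectation vanishes. In all cases it is proportional to $u^{v(K)/4}$.

The first part of the next lemma is the bipartite form of a standard fact on graph statistics \cite{Janson94}. Convergence in distribution of a family means convergence of its finite subfamilies.

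\begin{lem}\label{gauss}
Let $p,q\to\infty$.
\begin{enumerate}
\item Under $\gamma$, the family $(\psi_K)$ converges to $(\Psi_K)$, in distribution and with all joint moments.
\item Let $\nu_n$ be probability measures such that $\int\psi_K\,d\nu_n\to\E[\Psi_K\Lambda_u(\xi)]$ for every $K$. Then the law of $(\psi_J)_{J\text{ connected}}$ under $\nu_n$ converges to the law of $(\xi_J)$ tilted by $\Lambda_u(\xi)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Expand a joint moment as a sum over labelings of the vertices of each factor. A term vanishes unless every edge, hence every vertex, belongs to at least two factors. By the normalization, the terms in which some vertex belongs to three factors contribute $o(1)$. In the other nonzero terms, each component of a factor coincides with a component of exactly one other factor. Counting these pairings gives Wick's formula for the $\Psi_K$, so the moments converge. It follows that $(\psi_J)$ converges in distribution to $(\xi_J)$, and that $\psi_K-\prod_J\mathrm{He}_{k_J}(\psi_J)/\sqrt{k_J!}\to0$ in $L^2$.

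(2) A fixed polynomial $P((\psi_J))$ is a symmetric polynomial of some degree $d$ in $z$. It therefore equals $\sum_{|K|\le d}c_{n,K}\psi_K$, and by (1) each coefficient converges to $\E[P((\xi_J))\Psi_K]$. Hence its integral under $\nu_n$ converges to $\E[P((\xi_J))\Lambda_u(\xi)]$. The tilted law is Gaussian, so it is determined by its moments.
\end{proof}

If the denominator in \eqref{crossbound} were $L$, we would have a bound on the Fisher information. To make the two denominators comparable, we resample each row and each column from $\gamma$ with probability $\delta\in(0,1)$. This acts on densities by the operator
\[
\sT=\prod_{i\le p}(1-\delta+\delta\sE_i)\prod_{j\le q}(1-\delta+\delta\sE'_j).
\]
The next lemma says that resampling loses no more information than a mild random truncation. Let $\mathcal A_{p,q}=\int\sqrt{L_{p,q}}\,d\gamma$, with the value $1$ if $pq=0$. By Jensen's inequality, this Hellinger affinity is nonincreasing in $p$ and in $q$.

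\begin{lem}\label{compare}
Let $p+q\le n$ and $\kappa=(1-\sqrt\delta)^2$. Let $S,S'$ be independent binomial variables with parameters $(p,\kappa)$ and $(q,\kappa)$. Then
\[
\int\sqrt{\sT L_{p,q}}\,d\gamma\le\E\mathcal A_{S,S'}.
\]
\end{lem}

\begin{proof}
The function $x\mapsto\sqrt{(1-\delta)x^2+\delta}$ is convex and takes the values $\sqrt\delta$ at $0$ and $1$ at $1$. Comparing slopes of chords, we get for $y\ge0$
\[
\big(\sqrt{(1-\delta)y+\delta}-1\big)^2\ge\kappa\,(\sqrt y-1)^2 .
\]
Let $f$ be a density and $\sE$ one of the operators $\sE_i,\sE_j'$. Take $y=f/\sE f$, apply $\sE$, multiply by $\sqrt{\sE f}$ and integrate. This gives
\[
\int\sqrt{(1-\delta)f+\delta\sE f}\,d\gamma\le\kappa\int\sqrt f\,d\gamma+(1-\kappa)\int\sqrt{\sE f}\,d\gamma .
\]
Apply this to each factor of $\sT$ in turn. In the resulting bound, each row and each column is kept with probability $\kappa$ and is otherwise integrated out. By invariance under permutations, only the numbers of rows and columns kept matter.
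\end{proof}

\subsection{The resampled array}

Set $\mathcal A(u)=\E\sqrt{\Lambda_u(\xi)}$, a continuous function of $u$.

\begin{prop}\label{resampled}
Fix $\delta\in(0,1)$. If $(p/n,q/n)$ converges to an admissible pair $(s,t)$, then
\[
\int\sqrt{\sT L_{p,q}}\,d\gamma\longrightarrow\mathcal A\big((1-\delta)^4st\big).
\]
\end{prop}

\begin{proof}
Write $F=\sqrt{\sT L}=\sum_\mm\widehat F_\mm\ell_\mm$. We first show that $F$ is concentrated on bounded degrees.

Fix $e=(i,j)$, and let $\sT'$ be the product of the factors of $\sT$ other than those of row $i$ and column $j$. Then
\[
\sT L=(1-\delta)^2\,\sT'L+R,
\]
where $R$ does not depend on $z_e$ and $R\ge\delta^2\,\sT'\bar L$. Let $\chi(r)$ be equal to $1$ for $r\le\log n-1$, to $0$ for $r\ge\log n$, and affine in between. Set
\[
F_e=\chi(r)\sqrt{(1-\delta)^2\,\sT'L^\circ+R}\,.
\]
The event $\{r\ge\log n-1\}$ has negligible probability under $\gamma$ and, by Lemma~\ref{onerow}, under $\mu_{p,q}$. The same is then true under $F^2d\gamma$. Since $0\le F_e\le F$, the quantity $\|F-F_e\|_2^2\le\int(F^2-F_e^2)\,d\gamma$ is negligible.

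The Markov operator $\sT'$ preserves $\gamma$ and does not act on $z_e$. By the Cauchy--Schwarz inequality,
\[
\frac{(\partial_r\sT'L^\circ)^2}{\sT'\bar L}\le\sT'\Big(\frac{(\partial_rL^\circ)^2}{\bar L}\Big).
\]
Proposition~\ref{cross} therefore gives $\int(\partial_rF_e)^2d\gamma\le C\delta^{-2}n^{-2}$.

For any $f$ of finite energy, the Laguerre expansion satisfies $\int(\partial_rf)^2d\gamma=4\beta'\sum_\mm m_e\widehat f_\mm^{\,2}$. Hence
\[
\sum_\mm\min(m_e,n)\widehat F_\mm^2\le2n\|F-F_e\|_2^2+\frac1{2\beta'}\int(\partial_rF_e)^2d\gamma\le\frac{C}{\delta^2n^2}.
\]
The function $F$ is symmetric, say $F=\sum_KF_K\psi_K$. Summing over $e$, we obtain
\begin{equation}\label{tight}
\sum_KF_K^2=1,\qquad\sum_K\min(|K|,n)\,F_K^2\le C\delta^{-2}.
\end{equation}

There are finitely many types of each degree. By \eqref{tight}, every subsequence has a further subsequence along which $(F_K)$ converges in $\ell^2$, to some $(f_K)$. Let $F_\infty=\sum_Kf_K\Psi_K$. By Lemma~\ref{gauss}(1), the pair $(F,(\psi_J))$ converges in distribution under $\gamma$ to $(F_\infty,(\xi_J))$. In particular $F_\infty\ge0$. As $\E F_\infty^2=1$, the variables $F^2$ are uniformly integrable. So the law of $(\psi_J)$ under $F^2d\gamma$ converges to the law of $(\xi_J)$ tilted by $F_\infty^2$.

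On the other hand, $\sT$ is self-adjoint and $\sT\psi_K=(1-\delta)^{v(K)}\psi_K$. With $u=(1-\delta)^4st$, Proposition~\ref{moments} and \eqref{coeff} give
\[
\int\psi_KF^2d\gamma\longrightarrow\E[\Psi_K\Lambda_u(\xi)].
\]
By Lemma~\ref{gauss}(2), $F_\infty^2=\Lambda_u(\xi)$ almost surely. Hence $\int F\,d\gamma\to\E F_\infty=\mathcal A(u)$, whatever the subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Take $\delta$ so small that $(s/\kappa^2,t/\kappa^2)$ is admissible. Apply Lemma~\ref{compare} and Proposition~\ref{resampled} to the truncation of size $\lfloor ns/\kappa^2\rfloor\times\lfloor nt/\kappa^2\rfloor$. With probability tending to one we have $S\ge p$ and $S'\ge q$, so
\[
\liminf_n\mathcal A_{p,q}\ge\mathcal A\big((1-\delta)^4\kappa^{-4}st\big).
\]
Letting $\delta\to0$ yields
\begin{equation}\label{affinity}
\liminf_n\mathcal A_{p,q}\ge\mathcal A(st).
\end{equation}

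Write $\Lambda=\Lambda_{st}$ and, for $m>1$, let $\lambda=\min(\max(\sqrt\Lambda,1/m),m)$. We have
\[
\int\frac{\big(\sqrt L-\lambda(\xi\sn)\big)^2}{\lambda(\xi\sn)}\,d\gamma
=\int\frac{d\mu_{p,q}}{\lambda(\xi\sn)}+\int\lambda(\xi\sn)\,d\gamma-2\mathcal A_{p,q}.
\]
The functions $\lambda$ and $1/\lambda$ are bounded and continuous. By Proposition~\ref{moments}, Lemma~\ref{gauss} and \eqref{affinity}, the upper limit of the right-hand side is at most
\[
\E\frac{\big(\sqrt{\Lambda(\xi)}-\lambda(\xi)\big)^2}{\lambda(\xi)}\le\frac2m .
\]
Now fix $m_0>1$, restrict the left-hand side to the event $\{m_0^{-2}\le\Lambda(\xi\sn)\le m_0^2\}$, and let $m\to\infty$. On this event, $\sqrt L-\sqrt{\Lambda(\xi\sn)}$ tends to $0$ in $L^2(\gamma)$. Since $\xi\sn$ converges in distribution and $m_0$ is arbitrary, this proves (1).

Thus $L$ converges in distribution under $\gamma$ to $\Lambda(\xi)$, which is positive, has mean one and is not constant. Le Cam's first lemma gives mutual contiguity. Finally,
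\[
\dtv(\mu_{p,q},\gamma)=\int(1-L)_+\,d\gamma\longrightarrow\E(1-\Lambda(\xi))_+=\tfrac12\E|\Lambda(\xi)-1| ,
\]
which proves (2). \qed

\subsection{Proofs of Theorem~\ref{singular} and Corollary~\ref{cor}}

For the theorem, assume $q\le p$ and let $d=p+q-n$. Write $U^{p,q}=O\Sigma^{1/2}$, where $O$ has orthonormal columns. The matrix $O$ ranges over a manifold of dimension $pq-q(q+1)/2$. The real symmetric matrix $1-\Sigma$ has rank at most $n-p=q-d$, a condition of codimension $d(d+1)/2$. Hence $\mu_{p,q}$ is carried by a semialgebraic set of dimension at most
\[
pq-d(d+1)/2+p+q .
\]
This is less than $pq$ for large $n$, so the set is $\gamma$-null.

For part (1) of the corollary, by passing to subsequences and transposing we may assume that $p=o(n)$ and $q\le tn$ with $t<1$. For small $s$ the pair $(s,t)$ is admissible. The total variation distance is nondecreasing in $p$ and $q$, and its limit in Theorem~\ref{main} tends to $0$ with $s$. Part (2) holds because the ratios are the same for $Y$ and for $Z$. Part (3) follows from contiguity, since $\max_{i,j}|a_ib_j-1|\to0$ in probability. \qed

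\section{One row and one column}\label{seccross}

We prove Proposition~\ref{cross}. By symmetry we may take $e=(p,q)$. Put
\[
p_0=p-1,\quad q_0=q-1,\quad N=n-p_0,\quad N'=n-q_0,\quad A=U^{p_0,q_0}.
\]
Since $s+t<1$, we have $N+N'-n\ge cn$.

\subsection{Reduction to two copies}

We call \emph{cross} the triple $(x,x',\zeta)$, where
\[
x=\sqrt{na_p}\,(U_{pj})_{j\le q_0},\qquad x'=\sqrt{nb_q}\,(U_{iq})_{i\le p_0},\qquad\zeta=W_{pq}.
\]
Define
\[
g=\Big(\frac{|x|^2}{q_0}-1,\ \frac{|x'|^2}{p_0}-1\Big),\qquad
h=\Big(\frac{na_p-|x|^2}{N'}-1,\ \frac{nb_q-|x'|^2}{N}-1\Big),
\]
and $B=[-n^{-1/3},n^{-1/3}]^2$. Let $\mathcal G$ be the event that $g\in B$ and that $|a_i-1|,|b_j-1|\le n^{-1/3}$ for all $i\le p_0$, $j\le q_0$. We take for $L^\circ$ the density of the law of $(Z_{ij})_{i\le p,\,j\le q}$ on the event $\mathcal G\cap\{h\in B\}$. By Lemma~\ref{onerow}, the complement of this event has negligible probability.

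Let $\rho_A$ be the density of the measure $\mathbb P((x,x',\zeta)\in\cdot\,,\ h\in B\mid A)$ with respect to the standard Gaussian law. Let $\bar\rho_A$ be its average over the phases of all coordinates, and set
\[
w=\mathbf 1_{\mathcal G}\prod_{j\le q_0}b_j^{-\beta'}e^{\beta'(b_j-1)|x_j|^2}\prod_{i\le p_0}a_i^{-\beta'}e^{\beta'(a_i-1)|x'_i|^2}.
\]
Condition on $A$, $(a_i)_{i\le p_0}$ and $(b_j)_{j\le q_0}$. These determine $Z'=(Z_{ij})_{i\le p_0,\,j\le q_0}$, whose density is $\bar L$. On $\mathcal G\cap\{h\in B\}$, the conditional density of the last row and column with respect to $\gamma$ is $w\bar\rho_A$, evaluated at $|x_j|^2=z_{pj}/b_j$, $|x'_i|^2=z_{iq}/a_i$ and $|\zeta|=r$. Thus $L^\circ=\bar L\,\E[w\bar\rho_A\mid Z']$. By Jensen's inequality and a change of variables, the left-hand side of \eqref{crossbound} is at most
\begin{equation}\label{jensen}
\E\int_{r\le\log n}w\,(\partial_r\bar\rho_A)^2\,d\gamma,
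\end{equation}
where the integral is now over the squared moduli of $x$, $x'$ and $\zeta$.

If a contraction $V$ has corner $A$, then $\det(1-V^*V)\le\det(1-A^*A)$. So \eqref{density} shows that, for fixed $n$, the function $\rho_A$ is $C^1$, and that it and its gradient are locally bounded by a multiple of $\det(1-A^*A)^{-3}$. This bound is square integrable. Therefore the kernel
\[
\mathcal K=\E\big[\rho_A(x^1,x'^1,\zeta_1)\,\rho_A(x^2,x'^2,\zeta_2)\big]
\]
is continuous, and may be differentiated under the expectation in $r_1=|\zeta_1|$ and $r_2=|\zeta_2|$. The expression \eqref{jensen} equals
\begin{equation}\label{tied}
\Et\big[w\,\mathbf 1_{r\le\log n}\,\partial_{r_1}\partial_{r_2}\mathcal K\big].
\end{equation}
Under $\Pt$, the two crosses are standard Gaussian, with the same moduli and independent phases. They are independent of the factors $a_i,b_j$ that appear in $w$.

For every fixed $m$, integrating first over the moduli gives
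\begin{equation}\label{wmom}
\Et w^m\le\Big(\E\big[b_1^{-m\beta'}(1-m(b_1-1))^{-\beta'};\,|b_1-1|\le n^{-1/3}\big]\Big)^{p_0+q_0}\le C_m,
\end{equation}
because the function in brackets is $1+O((b_1-1)^2)$.

\subsection{A formula for the kernel}

The \emph{cosine} of a $2\times2$ Gram matrix $S$ is $\omega_S=S_{12}/\sqrt{S_{11}S_{22}}$. For two independent isotropic vectors in $\F^m$, it is independent of the norms, and $|\omega_S|^2$ has the law $\mathrm{Beta}(\beta',\beta'(m-1))$.

Let $V_m$ be the $2\times2$ corner of a Haar matrix of size $m$. By \eqref{density}, the density of $\sqrt m\,S^{1/2}V_mT^{1/2}$ on its support is
\begin{equation}\label{pim}
\pi_m(D;S,T)=\frac{c_m}{(\det S\det T)^{2\beta'}}\det\Big(1-\frac{S^{-1}DT^{-1}D^*}m\Big)^{\beta'(m-3)-1},
\end{equation}
where $c_m$ has a positive limit.

Given two crosses, let $G$ be the Gram matrix of the rows $x^1,x^2$, and $G'$ that of the columns $x'^1,x'^2$. Let $N'H$ and $NH'$ be independent Wishart matrices, namely Gram matrices of two independent standard Gaussian vectors in $\F^{N'}$ and in $\F^N$. Set
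\[
\Omega=\frac{G+N'H}n,\qquad\Omega'=\frac{G'+NH'}n,\qquad h_\alpha=(H_{\alpha\alpha}-1,\ H'_{\alpha\alpha}-1)\quad(\alpha=1,2).
\]
For a $2\times2$ matrix $D$ with diagonal $(\zeta_1,\zeta_2)$, define
\[
\Pi(D)=\frac{\pi_{N'}(D;H,\Omega')\,\pi_N(D;\Omega,H')}{\pi_n(D;\Omega,\Omega')},\qquad
\mathcal J=\int\frac{\Pi(D)}{\varphi(\zeta_1)\varphi(\zeta_2)}\,dD_{12}\,dD_{21},
\]
with $\Pi=0$ where the numerator vanishes.

We record a rough bound on $\Pi$, valid when the diagonal entries of $\Omega$ and $\Omega'$ are at most $2$. Let $d_1,d_2,d_3$ be the determinants involving $D$ in $\pi_{N'},\pi_N,\pi_n$. Since $N'H\le n\Omega$ and $NH'\le n\Omega'$, on the support of $\Pi$ we have
\[
d_1,d_2\le d_3\le e^{-c|D|^2/n}.
\]
The exponents of $d_1$ and $d_2$ add up to at least $cn$ more than that of $d_3$. Each differentiation lowers this excess by at most one. Hence
\begin{equation}\label{rough}
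|\Pi|+|\nabla_D\Pi|+|\nabla_D^2\Pi|\le n^C(\det H\det H')^{-C}e^{-c|D|^2}.
\end{equation}

\begin{lem}\label{kernel}
If $g\in B$ for both crosses, then
\[
\mathcal K=\E_{H,H'}\big[\mathbf 1_{h_1,h_2\in B}\ k\,\mathcal J\big],\qquad
k=k_0\,(1-|\omega_\Omega|^2)^{-\beta'p_0}(1-|\omega_{\Omega'}|^2)^{-\beta'q_0},
\]
where $k_0\le1$ is a constant depending on $n,p,q$.
\end{lem}

\begin{proof}
Let $u_1,u_2$ be isotropic vectors in the span of the last $N$ coordinates of $\F^n$, and $v_1,v_2$ isotropic vectors in the span of the last $N'$ coordinates. Take them independent of each other and of $U$, with squared norms distributed as $a_1$. Let $u=(u_1,u_2)$ and $v=(v_1,v_2)$. Let $x^\alpha$ consist of the first $q_0$ coordinates of $\sqrt n\,u_\alpha^*U$, and $x'^\alpha$ of the first $p_0$ coordinates of $\sqrt n\,Uv_\alpha$. Put
\[
D=\sqrt n\,u^*Uv,\qquad\zeta_\alpha=D_{\alpha\alpha},\qquad\Omega=u^*u,\qquad\Omega'=v^*v,
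\]
and define $H,H'$ from $\Omega,\Omega',G,G'$ by the relations above. The corner $A$ determines $U$ up to isometries acting on the last $N$ rows and on the last $N'$ columns. So these are two copies of the cross that are conditionally independent given $A$. We compute their joint law in three steps.

First, the pair of rows $\sqrt n\,u^*U$ is rotation invariant and has the norms of a standard Gaussian pair. Its cosine has the law corresponding to dimension $N$ instead of $n$. Its density with respect to a standard Gaussian pair is thus a constant times $(1-|\omega_\Omega|^2)^{-\beta'p_0}$, and the constant is at most $1$. For a standard Gaussian pair, $N'H$ is Wishart and independent of $(x^1,x^2)$. The columns are treated in the same way.

Second, given $\Omega$ and $\Omega'$, the matrix $D$ has density $\pi_n(\cdot\,;\Omega,\Omega')$. If $(x^1,x^2)$ is also given, its density is $\pi_{N'}(\cdot\,;H,\Omega')$. If instead $(x'^1,x'^2)$ is given, it is $\pi_N(\cdot\,;\Omega,H')$.

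Third, given $u$, $v$ and $D$, the rows and the columns are independent. Indeed, multiply $U$ on the right by a Haar element of the stabilizer of $v$. This leaves $Uv$ unchanged, and makes $u^*U$ uniform on an orbit determined by $u,v,D$. By invariance, the conditional laws of $(x^1,x^2)$ and $(x'^1,x'^2)$ depend only on $\Omega,\Omega',D$.

By Bayes' formula, the joint density of all these variables is the product of the density of $(\Omega,x^1,x^2)$, the density of $(\Omega',x'^1,x'^2)$, and $\Pi(D)$. Integrating out $D_{12},D_{21},H,H'$ proves the formula almost everywhere.

Finally, for fixed $n$, by \eqref{rough} the function $k\mathcal J$ and its first two derivatives in $(\zeta_1,\zeta_2)$ are locally bounded by a multiple of
\[
(\det H)^{-\beta'p_0-C}(\det H')^{-\beta'q_0-C}.
\]
This is integrable because $N'-p_0=N-q_0\ge cn$. So the right-hand side is continuous, the formula holds everywhere, and it may be differentiated under the expectation.
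\end{proof}

From now on, $\Pt$ also carries the independent Wishart matrices.

\subsection{The cosines}

The factor $k$ can be exponentially large. Admissibility is what keeps its mean bounded. Let $\phi(u)=-\log(1-u^2)$ and
\[
I(u)=\begin{cases}\phi(u)/2&\text{in the unitary case},\\[3pt]
-3\log\dfrac{(1+u)^{1/3}+(1-u)^{1/3}}2&\text{in the orthogonal case}.\end{cases}
\]
In both cases $I$ is increasing on $[0,1]$ and $I(u)\ge u^2/3$. Put
\[
\sigma(\tau)=\min\{1-\tau,\ (1+\tau/\beta')^{-1}\}.
\]
Condition \eqref{adm} says that $s<\sigma(t)$ and $t<\sigma(s)$.

\begin{lem}\label{tails}
For $u\in[0,1]$, we have $\Pt(|\omega_G|\ge u)\le2e^{-\beta'(q_0-1)I(u)}$.
\end{lem}

\begin{proof}
Under $\Pt$ we have $\omega_G=\sum_jy_j\varepsilon_j/\sum_jy_j$, where $(y_j)_{j\le q_0}$ has law $\gamma$ and the $\varepsilon_j$ are independent uniform phases.

In the unitary case, $(y_j,y_j\varepsilon_j)$ has the law of $(|X|^2,X^2)$ for a complex standard Gaussian $X$. So $1-|\omega_G|^2$ has the law of $4\det S/(\Tr S)^2$, where $S$ is a real $2\times2$ Wishart matrix with $q_0$ degrees of freedom. This law is $\mathrm{Beta}((q_0-1)/2,1)$, see \cite{Mauchly}. The probability in question is thus $(1-u^2)^{(q_0-1)/2}$.

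In the orthogonal case, let $u<1$ and $m=e^{-I(u)/3}$. Choose $\lambda\ge0$ such that
\[
1-\lambda(\pm1-u)=(1\pm u)^{-2/3}/m .
\]
The two equations are compatible, because both sides have average $1$ for the weights $(1\pm u)/2$. Then
\[
\Et\,e^{\lambda y_1(\varepsilon_1-u)/2}=\frac12\sum_\pm\big(1-\lambda(\pm1-u)\big)^{-1/2}=m^{3/2}=e^{-I(u)/2}.
\]
Markov's inequality and symmetry give the bound, which extends to $u=1$ by continuity.
\end{proof}

\begin{lem}\label{convex}
For $\tau\in(0,1)$, $u\in[0,1]$ and $v\in[0,1)$,
\[
\sigma(\tau)\,\phi\big(\tau u+(1-\tau)v\big)\le\tau I(u)+(1-\tau)\phi(v).
\]
\end{lem}

\begin{proof}
For $j\ge1$ and $\tau\in[0,1]$, convexity and the Cauchy--Schwarz inequality give
\[
(\tau u+(1-\tau)v)^{2j}\le\big(\tau u^j+(1-\tau)v^j\big)^2\le(1+\tau)\big(\tfrac\tau2u^{2j}+(1-\tau)v^{2j}\big).
\]
Dividing by $j$ and summing, we get
\begin{equation}\label{base1}
\frac{\phi(\tau u+(1-\tau)v)}{1+\tau}\le\frac\tau2\phi(u)+(1-\tau)\phi(v).
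\end{equation}
This settles the unitary case.

In the orthogonal case we first prove that
\begin{equation}\label{base2}
\phi\Big(\frac{u+v}2\Big)\le I(u)+\phi(v).
\end{equation}
Let $y\in[1,2]$ solve $(2-y)^2/y=1-u^2$. The minimum over real $v$ of
\[
y\big(1-(u+v)^2/4\big)-(1-v^2)
\]
is $y-1-yu^2/(4-y)=0$. Hence $\phi((u+v)/2)-\phi(v)\le\log y$. Next, cubing $(1+u)^{1/3}+(1-u)^{1/3}$ shows that $y'=e^{I(u)}\in[1,4]$ satisfies $1-u^2=(4-y')^3/(27y'^2)$. The inequality of arithmetic and geometric means for $y,2-y,2-y$ gives
\[
1-u^2=\frac{(2-y)^2}y\le\frac{(4-y)^3}{27y^2}.
\]
The last function is decreasing on $[1,4]$, so $y\le y'$. This proves \eqref{base2}.

If $\tau\le1/2$, apply \eqref{base1} with $2\tau$ and $(u+v)/2$ in place of $\tau$ and $u$, and then \eqref{base2}. This gives
\[
\frac{\phi(\tau u+(1-\tau)v)}{1+2\tau}\le\tau\phi\Big(\frac{u+v}2\Big)+(1-2\tau)\phi(v)\le\tau I(u)+(1-\tau)\phi(v).
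\]

If $\tau\ge1/2$, consider the convex function $f(\tau)=\phi(\tau u+(1-\tau)v)-\phi(v)$ and the points $\tau_j=1-2^{-j}$, $j\ge1$. Iterating \eqref{base2} gives $f(\tau_j)\le jI(u)$. Hence, on $[\tau_j,\tau_{j+1}]$,
\[
f(\tau)\le\big(j+2^{j+1}(\tau-\tau_j)\big)I(u).
\]
At $\tau_j$, the convex function $\tau/(1-\tau)$ has value $2^j-1\ge j$ and slope $4^j\ge2^{j+1}$. Therefore $(1-\tau)f(\tau)\le\tau I(u)$, as required.
\end{proof}

Suppose that $g,h_1,h_2\in B$. Then $t_\alpha=G_{\alpha\alpha}/(n\Omega_{\alpha\alpha})=t+o(1)$, and
\begin{equation}\label{omega}
\omega_\Omega=\sqrt{t_1t_2}\,\omega_G+\sqrt{(1-t_1)(1-t_2)}\,\omega_H .
\end{equation}
So $|\omega_\Omega|\le\tau|\omega_G|+(1-\tau)|\omega_H|$ with $\tau=(t_1+t_2)/2$. The same holds for the columns, with $s$ in place of $t$. By Lemma~\ref{convex} and admissibility, there is $\vartheta<1$ such that
\begin{equation}\label{kstar}
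k\le k^*:=\exp\Big(\vartheta\beta'\big[q_0I(|\omega_G|)+N'\phi(|\omega_H|)+p_0I(|\omega_{G'}|)+N\phi(|\omega_{H'}|)\big]\Big).
\end{equation}
This bound does not depend on $h_1,h_2$. Write
\[
\omega=(\omega_G,\omega_H,\omega_{G'},\omega_{H'}),\qquad\eta=n^{-1}+|g|^2+|\omega|^2 .
\]
Under $\Pt$, the four cosines and $g,h_1,h_2$ are independent. Lemma~\ref{tails} and the beta laws of $|\omega_H|^2$ and $|\omega_{H'}|^2$ give, for some $c>0$ and every $m$,
\begin{equation}\label{integr}
\Et(k^*)^{1+c}\le C,\qquad\Et(n\eta)^m\le C_m,\qquad\Pt(|\omega|>n^{-1/3})\le e^{-cn^{1/3}}.
\end{equation}
Each fixed negative moment of $\det H$ and $\det H'$ is also bounded.

\subsection{Proof of Proposition~\ref{cross}}

Insert Lemma~\ref{kernel} into \eqref{tied}. For $r\le\log n$ we have $1/\varphi(\zeta_\alpha)\le Ce^{\log^2n}$. By \eqref{wmom}, \eqref{rough}, \eqref{integr} and H\"older's inequality, the event $|\omega|>n^{-1/3}$ has a negligible contribution. So does the part of the integral $\mathcal J$ where $\max(|D_{12}|,|D_{21}|)>n^{1/20}$. We discard both, and denote by $\mathcal J_0$ what remains of $\mathcal J$, averaged over the phases of $\zeta_1$ and $\zeta_2$.

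\medskip\noindent\emph{Expansion of $\mathcal J_0$.}
The off-diagonal entries of $H,H',\Omega,\Omega'$ are linear in $\omega$ and $\bar\omega$, with coefficients that are smooth in $(g,h_1,h_2)$. With $Q=S^{-1}DT^{-1}D^*$, the logarithm of the last factor in \eqref{pim} is
\begin{equation}\label{logpi}
-\beta'\Tr Q+\frac1m\Big((3\beta'+1)\Tr Q-\frac{\beta'}2\Tr Q^2\Big)+O\big(m^{-2}(1+|D|)^6\big).
\end{equation}
Give $\omega$ the weight $1$ and $1/m$ the weight $2$. Since $|\omega||D|^2$ and $|D|^4/n$ tend to $0$ uniformly, Taylor's formula yields
\begin{multline*}
\frac{\Pi(D)}{\varphi(\zeta_1)\varphi(\zeta_2)}
=\lambda_0\,e^{-\beta'(\Delta_1r_1^2+\Delta_2r_2^2)}\,e^{-\lambda_1|D_{12}|^2-\lambda_2|D_{21}|^2}\\
\times\Big(1+P_1+P_2+P_3+O\big(\eta^2(1+|D|)^C\big)\Big).
\end{multline*}
Here the $\lambda_j$ are smooth functions of $(g,h_1,h_2)$, bounded away from $0$ and $\infty$, each $P_j$ is a polynomial in $D,\bar D$ of weight $j$, and
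\[
\Delta_\alpha=\frac1{H_{\alpha\alpha}\Omega'_{\alpha\alpha}}+\frac1{\Omega_{\alpha\alpha}H'_{\alpha\alpha}}-\frac1{\Omega_{\alpha\alpha}\Omega'_{\alpha\alpha}}-1 .
\]
The derivatives of order at most two of the remainder, in $D,h_1,h_2$, obey the same bound as the remainder.

Changing the signs of $\omega$, $D_{12}$ and $D_{21}$ together leaves $\Pi$ unchanged. So $P_1$ and $P_3$ are odd in $(D_{12},D_{21})$, and they integrate to zero.

The polynomial $P_2$ has degree at most four. The only monomial of such degree that involves both $D_{11}$ and $D_{22}$ and survives the phase average is $|D_{11}|^2|D_{22}|^2$. We claim that it does not occur in $P_2$. The quartic terms of $P_2$ have two sources. The first is $\Tr Q^2$ with $S$ and $T$ diagonal, which does not contain this monomial. The second is the square of the terms of weight one in \eqref{logpi}, and each of these terms contains an off-diagonal entry of $D$. This proves the claim.

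Consequently
\begin{equation}\label{J0}
\mathcal J_0=e^{-\beta'(\Delta_1r_1^2+\Delta_2r_2^2)}\,\Phi,\qquad\Phi=\Phi_0+\Phi_1(r_1)+\Phi_2(r_2)+\Phi_3(r_1,r_2),
\end{equation}
where $\Phi_0$ does not depend on $r_1,r_2$. Up to a factor $(1+r_1+r_2)^C$, we have
\[
\Phi_0=O(1),\qquad\Phi_1,\Phi_2=O(\eta),\qquad\Phi_3=O(\eta^2).
\]
The same bounds hold for the derivatives of order at most two in $r_1,r_2,h_1,h_2$.

\medskip\noindent\emph{Integration over $h_1$ and $h_2$.}
Fix $g$ and $\omega$. The quantity $\Delta_\alpha$ depends only on $g$ and $h_\alpha$. Dropping the index and writing $h=(h',h'')$, we have
\[
\Delta=-h'-h''+O(|h|^2+|g|^2).
\]
Under $\Pt$, the vector $h$ is centered, $\Et|h|^2=O(1/n)$, and $\Et[h\mathbf 1_{h\in B}]$ is negligible. For a function $f(r,h)$, let
\[
\mathcal Lf=\E_h\big[\mathbf 1_{h\in B}\,\partial_r\big(e^{-\beta'\Delta r^2}f\big)\big].
\]
Writing $j=\mathbf 1_{h\in B}\,e^{-\beta'\Delta r^2}$, which is bounded for $r\le\log n$, we have
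\[
\mathcal Lf=\E_h[j\,\partial_rf]-2\beta'r\,\E_h[j\Delta]\,f(r,0)-2\beta'r\int_0^1\E_h\big[j\Delta\ h\cdot\nabla_hf(r,\lambda h)\big]\,d\lambda .
\]
Both $\E_h[j\Delta]$ and $\E_h[j|\Delta||h|]$ are $O(\eta(1+r)^2)$. Thus each of the three terms either differentiates $f$ in $r$ or carries a factor $\eta$.

We have to bound $\mathcal L_1\mathcal L_2(k\Phi)$, where $\mathcal L_\alpha$ acts on $(r_\alpha,h_\alpha)$. The factor $k$ does not depend on $r_1,r_2$. By \eqref{omega} and \eqref{kstar}, $k$ and its derivatives of order at most two in $(h_1,h_2)$ are bounded by $C(n\eta)^2k^*$. By \eqref{J0}, one derivative of $\Phi$ in $r_1$ or in $r_2$ gains a factor $\eta$, and the mixed derivative $\partial_{r_1}\partial_{r_2}$ gains $\eta^2$. Each of the nine terms therefore carries a factor $\eta^2$. At $r_1=r_2=r$ we obtain
\[
|\mathcal L_1\mathcal L_2(k\Phi)|\le C(1+r)^C\,\eta^2(n\eta)^2k^*=\frac C{n^2}(1+r)^C(n\eta)^4k^* .
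\]
By \eqref{wmom}, \eqref{integr} and H\"older's inequality, \eqref{tied} is $O(n^{-2})$. \qed

\section{Moments of the graph statistics}\label{secmom}

We prove Proposition~\ref{moments}. Fix an array $\mm$ of type $K$. We have $\int\psi_K\,d\mu_{p,q}=\sqrt{N_K}\,\E\ell_\mm(Z)$, and $N_K$ is of order $n^{v(K)}$. So we need $\E\ell_\mm(Z)$ up to $o(n^{-v(K)/2})$.

\subsection{Cumulants}

To each edge $e$ attach $2m_e$ \emph{letters}: $m_e$ copies of $W_e$ and $m_e$ copies of $\overline{W}_e$. Up to its leading coefficient, $\ell_m(|W_e|^2)$ is the Wick power ${:}\,|W_e|^{2m}{:}$ relative to the standard Gaussian law. The array $W$ has the same cumulants of orders one and two as a standard Gaussian array. The moment-cumulant formula therefore gives
\begin{equation}\label{wick}
\E\ell_\mm(Z)=c_\mm\sum_{\mathcal P}\prod_{E\in\mathcal P}\cum(E).
\end{equation}
Here $\mathcal P$ runs over the partitions of the letters into blocks of size at least three, $\cum(E)$ is the joint cumulant of the letters in $E$, and $c_\mm$ is the product of the leading coefficients.

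We regard a block $E$ as a multigraph with one edge for each letter. Its cumulant has the following properties.
\begin{enumerate}
\item[(a)] It vanishes unless all degrees in $E$ are even.
\item[(b)] It vanishes if $E$ is a \emph{star}, meaning that it lies in one row or one column and involves at least two distinct entries.
\item[(c)] If $E$ has $2r$ letters and $k$ connected components, then $\cum(E)=O(n^{2-r-k})$.
\end{enumerate}
Property (a) follows from invariance under changes of sign of rows and columns, and (b) follows from Lemma~\ref{onerow}.

For (c) we use the bounds on Weingarten cumulants in \cite[Corollary 2.9]{Collins03} and \cite[Theorem 3.16]{CS}, also used in \cite{DR}. They say the following. The joint cumulant of $2r$ entries of $U$ or $\bar U$ is a sum over pairs of pairings of these entries, the first matching equal row indices and the second matching equal column indices. A pair that forms $l$ loops contributes $O(n^{2-2r-l})$. Since $l\ge k$, this gives (c) for $\sqrt n\,U$ in place of $W$.

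Now condition on $(a_i)$ and $(b_j)$. By the law of total cumulance, $\cum(E)$ is a sum over the partitions $\{E_1,\dots,E_j\}$ of $E$. Each term is the product of the cumulants of the $E_i$ for $\sqrt n\,U$, times a joint cumulant of $j$ monomials in the gamma factors. The $m$th cumulant of a factor is $O(n^{1-m})$. By the formula for cumulants of products, the joint cumulant of the monomials is $O(n^{1-j})$, and it vanishes unless the $E_i$ are linked together by shared vertices. In that case their numbers of components satisfy $k\le\sum_ik_i-(j-1)$. The exponent of $n$ is then at most
\[
2j-r-\sum_ik_i+1-j\le2-r-k,
\]
which proves (c).

\subsection{The leading partitions}

For a vertex $x$ of $K$, let $d_x=\sum_{e\ni x}m_e$. For a block $E$, let
\[
v_E=\sum_x\frac{\deg_E(x)}{2d_x}.
\]
For every partition we have $\sum_{E\in\mathcal P}v_E=v(K)$.

\begin{lem}\label{count}
Let $E$ have $2r\ge4$ letters, $k$ components and $\cum(E)\ne0$. Then $v_E\le2(r+k-2)$. Equality is possible only if $E$ is one of the following:
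\begin{enumerate}
\item all the letters of two components of $K$ that are single edges;
\item all the letters of a component that is a double edge;
\item all the letters of a component that is a path with three edges;
\item one letter from each edge of a component that is a cycle with four edges.
\end{enumerate}
\end{lem}

\begin{proof}
We always have $v_E\le2r$, with equality only if $d_x=1$ at every vertex of $E$. This settles the case $k\ge2$, where equality forces (1).

Let $k=1$, and let $l$ be the number of vertices of $E$ with $d_x=1$. Then $v_E\le r+l/2$, with equality only if $d_x=2$ at all the other vertices of $E$. By (a), each of these $l$ vertices ends a pendant edge whose two letters lie in $E$. These edges are distinct, because $E$ is connected and $r\ge2$. If $l=r$, or if $r=2$ and $l=1$, then $E$ is a star, which (b) excludes.

Hence $l\le2r-4$, which is the required inequality. Equality requires $(r,l)=(2,0)$ or $(3,2)$. A connected multigraph with even degrees and four letters, other than a star, is supported on one edge or is a cycle. This gives (2) or (4). If $(r,l)=(3,2)$, the block is a doubled tree with three edges that is not a star, which gives (3).
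\end{proof}

By (c) and Lemma~\ref{count}, each term of \eqref{wick} is $O(n^{-v(K)/2})$. It is $o(n^{-v(K)/2})$ unless all its blocks are of the forms (1)--(4). So the limit in Proposition~\ref{moments} is zero unless $K$ is as in \eqref{coeff}. In that case, to leading order, the $2k$ single edges are paired in $(2k-1)!!$ ways, and the pairs and the other components contribute multiplicatively. It remains to compute these four contributions.

\subsection{The four constants}

Let $Y_{ij}=n|U_{ij}|^2$ and $\nu=1/(\beta'n)$. Then $\E a_1^2=1+\nu$, and the beta law of $|U_{11}|^2$ gives
\[
\E Y_{11}^2=\frac{1+1/\beta'}{1+\nu},\qquad\Var Y_{11}\to\frac1{\beta'},\qquad\E(Y_{11}-1)^3\to\frac2{\beta'^2}.
\]

\medskip\noindent\emph{Two single edges.} The rows and columns of $(Y_{ij})_{i,j\le n}$ sum to $n$, so by exchangeability
\[
\Cov(Z_{11},Z_{22})=\Cov(Y_{11},Y_{22})=\frac{\Var Y_{11}}{(n-1)^2}.
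\]
Thus $\E[\ell_1(Z_{11})\ell_1(Z_{22})]\sim n^{-2}$.

\medskip\noindent\emph{The double edge.} We have $\E Z_{11}^2=(1+1/\beta')(1+\nu)$. Therefore
\[
\E\ell_2(Z_{11})=n^{-1}\sqrt{(1+1/\beta')/2}\,.
\]

\medskip\noindent\emph{The path.} Let $y=(1-Y_{11})/(n-1)$. Given $Y_{11}$, the variables $Y_{12}$ and $Y_{21}$ have mean $1+y$, and their product has mean $(1+y)^2$. Hence
\begin{align*}
\E[(Z_{12}-1)(Z_{11}-1)(Z_{21}-1)]&=\E\big[Y_{11}(\nu+y+\nu y)^2-y^2\big]\\
&=\nu^2+2\nu\E[Y_{11}y]+\E[(Y_{11}-1)y^2]+O(n^{-3})\\
&=\nu^2-2\nu^2+2\nu^2+o(n^{-2}).
\end{align*}
The contribution of the path is thus equivalent to $\beta'^{-1/2}n^{-2}$.

\medskip\noindent\emph{The cycle.} Orthogonality of the first two rows gives
\[
\cum(W_{11},\overline W_{12},W_{22},\overline W_{21})=-\frac{\E[Y_{11}Y_{21}]}{n-1}\sim-\frac1n .
\]
The eight letters can be split into two cycles with nonzero cumulant in one way in the unitary case, and in eight ways in the orthogonal case. In both cases this number is $\beta'^{-3}$. Since $c_\mm=\beta'^2$, the contribution is equivalent to $\beta'^{-1}n^{-2}$.

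\medskip
For the four special types, $N_J$ equals $pq$, $pq$, $M$ and $M/4$ respectively. Moreover $N_K\sim\prod_JN_J^{k_J}/k_J!$. Multiplying the contributions above by $\sqrt{N_K}$ gives exactly \eqref{coeff} with $u=st$. This proves Proposition~\ref{moments}. \qed

\section{About the remaining range and two conjectures}

Admissibility was used only through Proposition~\ref{cross}. The limits in Proposition~\ref{moments} hold for all $(s,t)$, including the whole matrix. The loss occurs in \eqref{jensen}, where we condition on the phases of $A$ although only its moduli are observed. Given $A$, recovering the last row from its moduli is a phase retrieval problem. The condition $st<\beta'(1-s)$ contained in $s<\sigma(t)$ is the analogue, for this problem, of the weak recovery thresholds of \cite{MM}. We see no reason for it to matter when the phases of $A$ are hidden.

In the orthogonal case, Theorems~\ref{main} and~\ref{singular} leave open the region where $s+t\le1\le\max(s,t)+2st$. It meets the diagonal only at $(1/2,1/2)$.

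\medskip\noindent{\bf Conjecture 1.} In the orthogonal case, the conclusions of Theorem~\ref{main} hold whenever $s+t<1$.

\medskip
In the unitary case the dimension count of Theorem~\ref{singular} does not apply, because forgetting the phases removes $pq$ real parameters.

\medskip\noindent{\bf Conjecture 2.} In the unitary case, the conclusions of Theorem~\ref{main} hold for all $(s,t)\in(0,1]^2$.

\medskip
For $s=t=1$, Conjecture 2 would imply that the doubly stochastic rescaling of a matrix of independent exponential variables is, with probability tending to one, the array of squared moduli of a unitary matrix.

\end{document}
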